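\documentclass[12pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{enumitem}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{pf}{Proof}

\setlist{nosep}

\begin{document}

\title{Resilience of Nonlinear Systems to Partial Loss of Control Authority: A Rank Condition and a Duality Theorem}
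\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a thruster fires without command, the remaining actuators must steer the vehicle against an input they do not choose. Bouvier and Ornik studied this resilience problem for linear systems with H\'ajek's duality theorem, and asked for a nonlinear counterpart. We give one for smooth control-affine systems with symmetric box constraints and causal controllers. H\'ajek's Minkowski difference, taken state by state, gives the wrong answer. We replace it with a distribution built by alternating Lie brackets and Minkowski differences modulo the directions already obtained. For targets in an open dense set of regular states, full rank of this distribution and a compensation inequality are together necessary and sufficient for exact reachability, by local maneuvers, from an open set of states. If the drift is recurrent, for instance zero, and all states are regular, then the same two conditions characterize global resilience in bounded time. Under these conditions the controller needs only samples of the state, and no sensor on the lost actuators. We also characterize the resilient attitude control of a rigid spacecraft, with no regularity assumption.
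\end{abstract}

\section{Introduction}

In July 2021, uncommanded thrust from the Nauka module turned the International Space Station, and other thrusters had to be fired against it \cite{Bartels}. Bouvier and Ornik describe such events as a \emph{partial loss of control authority}: some actuators keep their whole range but no longer obey the controller \cite{IFAC, BO}. A system is \emph{resilient} if the other actuators can still bring it exactly to every target. The linear theory of \cite{BO} rests on H\'ajek's duality theorem \cite{Hajek}, which replaces this game with an ordinary control system. The conclusion of \cite{BO} identifies a nonlinear version of that theorem as the main obstacle to a nonlinear theory. The question matters already for the motivating example, since attitude dynamics are nonlinear.

Later works extended the linear theory to networks \cite{networks} and to delays \cite{delay}. For nonlinear systems, \cite{energetic} approximates the additional energy required after a malfunction. The recent work \cite{PO} steers the state into a ball around the target over shrinking time intervals. It assumes that the controlled input matrix has full row rank, and its conditions are only sufficient. These results do not decide whether an underactuated nonlinear system is resilient.

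Differential games describe winning sets through Pontryagin's alternating integral in the linear case \cite{Pontryagin}, and through discriminating kernels in general \cite{Cardaliaguet}. Using either description amounts to solving the game. Without an adversary, one has instead the Lie bracket tests of Chow and Rashevskii, of Krener \cite{Krener}, and of Lobry and Bonnard \cite{Lobry, Bonnard}, which Crouch applied to spacecraft \cite{Crouch}. Brackets of subunit vector fields also give sufficient conditions for strong maximum principles of Isaacs equations \cite{BG}. To our knowledge, no bracket condition was known to be both necessary and sufficient for reaching a point against an adversary who may be as strong as the controller in some directions.

This work makes four contributions, all for smooth control-affine systems with inputs in symmetric boxes.
Firstly, we construct the \emph{resilience distribution} $\D$. On an open dense set of \emph{regular} targets, we prove that a target is locally reachable from an open set of states, against every undesirable input, if and only if $\D$ has full rank and a compensation inequality holds (Theorem~\ref{thm:local}).
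Secondly, we prove a nonlinear duality theorem. If all states are regular and satisfy this inequality, and the drift is recurrent on the leaf of $\D$ through the target, then this leaf is exactly the set of states from which the target can be forced in bounded time (Theorem~\ref{thm:duality}).
Thirdly, for recurrent drifts we obtain a sufficient condition for resilience in bounded time, which is also necessary when all states are regular (Theorem~\ref{thm:global}). The controller achieving it never measures the undesirable input.
Finally, we characterize the resilient rigid spacecraft (Theorem~\ref{thm:spacecraft}). A wheeled robot and a spacecraft show that the direct nonlinear extension of H\'ajek's dual system misses resilient systems.

Several of our tools are classical. We use the extremal aiming of Krasovskii and Subbotin \cite{KS}, weighted free nilpotent approximations \cite{RS, Sussmann}, and iterated approximate steering \cite{LS}. Our evasion arguments are in the tradition of \cite{PM}. The construction of $\D$ is reminiscent of the Lie saturate \cite{Jurdjevic} and of Kohn's multiplier algorithm \cite{Kohn}. The new ingredients are the rule that generates $\D$, and a choice of weights under which the adversary disappears from the nilpotent approximation.

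Section~\ref{sec:problem} states the problems and Section~\ref{sec:background} recalls known results. Section~\ref{sec:distribution} defines $\D$. Section~\ref{sec:evasion} shows how the adversary wins, and Section~\ref{sec:local} how the controller wins locally. Section~\ref{sec:global} contains the global theorems, which Section~\ref{sec:applications} applies.

\textit{Notation:} Smooth means $C^\infty$. The set of measurable signals with values in $\mathcal{X}$ is $\mathcal{F}(\mathcal{X})$. Minkowski sum and difference are $\oplus$ and $\ominus$. The closed ball of center $c$ and radius $\rho$ is $\mathbb{B}(c,\rho)$, and $a^+ := \max(a,0)$. The pairing of a covector $\xi$ with a vector $X$ is $\ip{\xi}{X}$, and $\mathcal{X}^\perp$ is the annihilator of $\mathcal{X}$. The function $\sign$ acts componentwise. The flow of a vector field $X$ is $e^{tX}$, and $[X,Y] := XY - YX$. The \emph{brackets} of a family of vector fields are its members and all their iterated Lie brackets. The letter $K$ denotes positive constants that may change from line to line.

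\section{Problem Statement}\label{sec:problem}

Let $M$ be a connected smooth manifold of dimension $n \geq 1$. After the loss of $p$ of its $m+p$ actuators, the system follows
\begin{equation}\label{eq:system}
    \dot x = f(x) + B(x)u + C(x)w, \qquad u(t) \in \U := [-1,1]^m, \qquad w(t) \in \W := [-1,1]^p.
\end{equation}
The drift $f$ and the columns of $B$ and $C$ are smooth vector fields. The controller chooses $u$, and we view the undesirable input $w$ as chosen by an adversary. We exclude finite escape: over a bounded time interval, the trajectories issued from a compact set remain in a compact set.

\begin{defn}
    A \emph{strategy} is a map $\alpha : \mathcal{F}(\W) \to \mathcal{F}(\U)$ such that $w = w'$ a.e.\ on $[0,t]$ implies $\alpha(w) = \alpha(w')$ a.e.\ on $[0,t]$. It is \emph{sampled} if $u$ is constant between sampling times, and if each value of $u$ and each next sampling time depend only on the states sampled so far. Sampling times may accumulate at finitely many instants.
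\end{defn}

A strategy may use the present and past values of $w$, as in \cite[Definition~2]{BO}. A sampled strategy never reads $w$.

\begin{defn}
    A target $x_{tg}$ is \emph{resiliently reachable} from $x_0$ if there is a strategy under which, for every $w \in \mathcal{F}(\W)$, the solution of \eqref{eq:system} from $x_0$ satisfies $x(T(w)) = x_{tg}$ for some $T(w) \geq 0$. We add \emph{within $\Omega$} if the state stays in $\Omega$ until $T(w)$, and \emph{in bounded time} if $\sup_w T(w) < \infty$.
\end{defn}

A drift may carry some neighbors of the target away from it, even with no adversary. The natural local notion is therefore accessibility.

\begin{defn}
    A target $x_{tg}$ is \emph{resiliently accessible} if, for each of its neighborhoods $\Omega$, the set of states from which it is resiliently reachable within $\Omega$ has nonempty interior. System \eqref{eq:system} is \emph{resilient} (resp.\ \emph{resilient in bounded time}) if every state is resiliently reachable (resp.\ in bounded time) from every state.
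\end{defn}

The time bound may depend on the two states. We study three problems.

\begin{prob}\label{prob:local}
    Decide from the vector fields near a target whether it is resiliently accessible.
\end{prob}

\begin{prob}\label{prob:duality}
    Find a control system with no adversary whose reachability relation is the resilient reachability relation of system \eqref{eq:system}.
\end{prob}

\begin{prob}\label{prob:global}
    Decide whether system \eqref{eq:system} is resilient, and whether this requires measuring $w$.
\end{prob}

\section{Background Results}\label{sec:background}

The obvious candidate for Problem~\ref{prob:duality} is
\begin{equation}\label{eq:Hajek}
    \dot x = f(x) + z, \qquad z \in \mathcal{Z}(x) := B(x)\U \ominus \big(-C(x)\W\big).
\end{equation}
For linear dynamics this is H\'ajek's dual system \cite{Hajek, BO}. His theorem concerns a fixed arrival time and controls with no memory of $w$, of the form $Bu(t) = z(t) - Cw(t)$ with $z$ chosen in advance. A strategy can do more, since it can accept an error and repair it later. Section~\ref{sec:applications} shows that \eqref{eq:Hajek} does not solve Problem~\ref{prob:duality}. We rely instead on the following results.

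\begin{thm}[Krener, Chow--Rashevskii \cite{Krener, Jurdjevic}]\label{thm:Krener}
    Consider a family of smooth vector fields on a connected manifold, whose brackets span every tangent space. The set reached from a point by concatenating forward flows lies in the closure of its interior. If backward flows are allowed too, every point is reached.
\end{thm}

\begin{thm}[Nagumo \cite{Aubin}]\label{thm:Nagumo}
    Let $\mathcal{A}$ be a closed subset of a manifold and $f$ a smooth vector field. If $\dist(x + \eps f(x), \mathcal{A}) = o(\eps)$ as $\eps \downarrow 0$, in coordinates, at every $x \in \mathcal{A}$, then $\mathcal{A}$ is invariant under the forward flow of $f$.
\end{thm}

\begin{thm}[Semialgebraic choice and decomposition \cite{BCR, vdD}]\label{thm:semialgebraic}
    Sets defined by first-order formulas in real polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. For each semialgebraic map $F : \R^d \to \R^e$, there is a finite partition of $\R^d$ into smooth embedded submanifolds on each of which $F$ is smooth.
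\end{thm}

\section{The Resilience Distribution}\label{sec:distribution}

The advantage of the controller over the adversary along a covector $\xi \in T_x^*M$ is
\begin{equation*}
    \gamma(x,\xi) := \|B(x)^\top \xi\|_1 - \|C(x)^\top \xi\|_1.
\end{equation*}
We call $\xi$ \emph{critical} if $\gamma(x,\xi) \leq 0$. The set $\K(x)$ of critical covectors is stable under multiplication by real numbers, but it need not be convex. We also set
\begin{equation*}
    \theta(x) := \inf\big\{ \vartheta \geq 0 : C(x)\W \subseteq B(x)\U \oplus [-\vartheta, \vartheta] f(x) \big\} \in [0,\infty].
\end{equation*}
Comparing support functions gives
\begin{equation}\label{eq:theta}
    \theta(x) \leq \vartheta \quad \iff \quad \gamma(x,\xi) + \vartheta\, |\ip{\xi}{f(x)}| \geq 0 \ \text{ for all } \xi.
\end{equation}
Thus $\theta(x) = 0$ when every undesirable input can be canceled. The \emph{compensation inequality} $\theta(x) < 1$ allows a residue that changes the speed along the drift but cannot stop it. At an equilibrium of $f$, it reduces to $C(x)\W \subseteq B(x)\U$. We call $x$ \emph{compensable} if $\theta$ is bounded near $x$ by a constant $\theta_0 < 1$.

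\begin{defn}\label{def:available}
    A smooth vector field $X$ is \emph{available modulo} $Y_1, \dots, Y_l$, with $l \geq 0$, on an open set $\Omega$ if there is $c > 0$ such that
    \begin{equation}\label{eq:available}
        |\ip{\xi}{X(x)}| \leq c\, \Big( \gamma^+(x,\xi) + \sum_{i=1}^l |\ip{\xi}{Y_i(x)}| \Big) \quad \text{for all } x \in \Omega,\ \xi \in T_x^*M.
    \end{equation}
\end{defn}

When $\gamma \geq 0$, condition \eqref{eq:available} says that the controller can make $Bu + Cw$ equal to $\pm X/c$ up to an error in $\bigoplus_i [-1,1]Y_i$ that depends on $w$. For $l = 0$ it says that $X/c \in \mathcal{Z}$. As an illustration, take $B = [\,e_1 + e_2,\ e_1 - e_2\,]$ and $C = 2e_2$ in $\R^2$. Then $\mathcal{Z} = \{0\}$, yet $e_1$ is available modulo $e_2$. This becomes useful as soon as $e_2$ can be produced in another way, for instance by a Lie bracket.

\begin{defn}\label{def:D}
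    A sequence $X_0 = f, X_1, \dots, X_k$ of smooth vector fields on an open set is \emph{admissible} if each $X_j$ with $j \geq 1$ is available modulo finitely many brackets of $X_0, \dots, X_{j-1}$. The \emph{resilience distribution} $\D(x) \subseteq T_xM$ is the span of the values at $x$ of the brackets of all admissible sequences defined near $x$.
\end{defn}

Admissible sequences can be concatenated, so the brackets of a single one span $\D(x)$. They take values in $\D$ near $x$ as well. Hence $\dim \D$ is lower semicontinuous. Where it is locally constant, $\D$ is a smooth involutive distribution containing $f$.

\begin{defn}\label{def:regular}
    A state is \emph{regular} if it has a neighborhood on which $\theta$ is continuous with values in $[0,\infty]$, $\dim\D$ is constant, and $\D^\perp$ has a frame of smooth one-forms with critical values.
\end{defn}

The last two requirements hold automatically near a state where $\D$ has full rank. A regular state with $\theta(x) < 1$ is compensable.

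\begin{prop}\label{prop:regular}
    (a) The regular states form an open dense subset of $M$.

    (b) Let $\mathcal{E}$ be a smooth involutive distribution on an open set. If $\mathcal{E}$ contains $f$ and each $\mathcal{E}(x)^\perp$ is spanned by critical covectors, then $\D \subseteq \mathcal{E}$.
\end{prop}
\begin{pf}
    (a) Openness is clear. Every nonempty open set contains a coordinate domain $\Omega$ on which $\D$ has a frame $Y_1, \dots, Y_r$ made of brackets of an admissible sequence. Let $\Lambda(x) \in \R^d$ list the entries of $f$, $B$, $C$, and $Y_1, \dots, Y_r$ at $x$.

    Each value $\Lambda \in \R^d$ of these entries defines a number $\theta$ and a piecewise linear function $\psi_\Lambda(\xi) := \gamma^+(\xi) + \sum_i |\ip{\xi}{Y_i}|$. Choose a maximal independent family $\xi_1, \dots, \xi_s$ of zeros of $\psi_\Lambda$. By Lemma~\ref{lem:polyhedral}, its annihilator has a basis $V_1, \dots, V_{n-s}$ with $|\ip{\xi}{V_j}| \leq \psi_\Lambda(\xi)$ for all $\xi$. By Theorem~\ref{thm:semialgebraic}, we can take $s$, the $\xi_i$, and the $V_j$ semialgebraic in $\Lambda$, and $1/(1+\theta)$ is semialgebraic too. By Lemma~\ref{lem:generic}, all are smooth functions of $x$, with $s$ constant, on some nonempty open subset of $\Omega$.

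    On that subset each $V_j$ is available modulo $Y_1, \dots, Y_r$, so $\{\xi_1, \dots, \xi_s\}^\perp \subseteq \D$. The $\xi_i$ are critical and belong to $\D^\perp$, because they are zeros of $\psi_\Lambda$. They therefore form a critical frame of $\D^\perp$, and the states of this subset are regular.

    (b) Let $X$ be available modulo sections of $\mathcal{E}$. By \eqref{eq:available}, each critical covector in $\mathcal{E}^\perp$ annihilates $X$, so $X$ is a section of $\mathcal{E}$. By induction and involutivity, so are all brackets of an admissible sequence. $\quad \blacksquare$
\end{pf}

Near a regular state, $\D$ is thus \emph{the smallest involutive distribution that contains $f$ and whose annihilator is spanned by critical covectors}. We show next that its leaves are barriers.

\section{Obstructions to Resilient Reachability}\label{sec:evasion}

We build undesirable inputs piece by piece. The adversary looks at the state, picks a constant value of $w$, and holds it until a specified event. Because strategies are causal, later pieces do not alter the trajectory already produced.

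Our first obstruction extends \cite[Lemma~6]{BO} to nonlinear systems and to targets that are not equilibria.

\begin{prop}\label{prop:theta}
    If $\theta(x_{tg}) \geq 1$, then $x_{tg}$ is not resiliently reachable from any other state.
\end{prop}
\begin{pf}
    Take coordinates with $x_{tg} = 0$, and evaluate $f$, $C$, and $\gamma$ at $0$. We claim that some $\xi$ satisfies $\gamma(\xi) < 0$ and $\gamma(\xi) + |\ip{\xi}{f}| \leq 0$. Cover $\R^n$ with finitely many polyhedral cones on which both $\gamma$ and $|\ip{\cdot}{f}|$ are linear. If the claim failed, one $\vartheta < 1$ would satisfy the inequality in \eqref{eq:theta} on the finitely many generators of these cones, hence everywhere. This contradicts $\theta(0) \geq 1$.

    Choose the sign of $\xi$ so that $\ip{\xi}{f} \geq 0$. Then $\ip{\xi}{f} + \gamma(\xi) \leq 0 < \ip{\xi}{f} - \gamma(\xi)$. Let $\bar w := \sign(C^\top \xi)$ and $\zeta := \ip{\xi}{x}$. There are a ball $\mathbb{B}(0,2\rho)$ and constants $c, \nu > 0$ such that in this ball, for all $u$, we have $\|\dot x\| \leq \nu$ and
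    \begin{equation*}
        \dot\zeta \leq K\|x\| \ \text{ if } w = -\bar w, \qquad \dot\zeta \geq c \ \text{ if } w = \bar w.
    \end{equation*}
    Let $\kappa := c/(2\nu)$. When the state is in $\mathbb{B}(0,\rho) \setminus \{0\}$, the adversary plays the following two phases, stopping if the state reaches the boundary of $\mathbb{B}(0,2\rho)$.

    It first holds $-\bar w$ as long as $\zeta < -\kappa\|x\|$. During this possibly empty phase, $\dot\zeta \leq K|\zeta|/\kappa$, so $\zeta$ does not vanish in finite time. If the phase ends, it does so at a state $x_1 \neq 0$ with $\zeta \geq -\kappa\|x_1\|$. The adversary then holds $\bar w$. Reaching $0$ takes at least the time $\|x_1\|/\nu$, after which $\zeta \geq \kappa\|x_1\| > 0$. Thus $0$ is avoided.

    After an exit, the adversary holds $w = 0$ until the state returns to $\mathbb{B}(0,\rho)$, and starts again. Each return takes at least the time $\rho/\nu$, so $w$ is defined for all time. $\quad \blacksquare$
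\end{pf}

The adversary can oppose motion along only one critical covector at a time. This is still enough to keep the state off a submanifold of any codimension.

\begin{prop}\label{prop:barrier}
    Let $\phi_1, \dots, \phi_l$ be smooth functions on an open set $\Omega$, $\phi := \max_i |\phi_i|$, and $\Sigma := \{\phi = 0\}$. Assume that on $\Sigma$ each $d\phi_i$ is critical and annihilates $f$. Assume also that $\dist(x,\Sigma) \leq K\phi(x)$ in coordinates near each point of $\Sigma$. Then, for every strategy and every $x_0 \in \Omega \setminus \Sigma$, some $w$ keeps the state off $\Sigma$ until it leaves $\Omega$.
\end{prop}
\begin{pf}
    For each $i$ and each sign $\varsigma = \pm 1$, the function
    \begin{equation}\label{eq:maxmin}
        \max_{w \in \W} \min_{u \in \U}\ \varsigma \ip{d\phi_i}{f + Bu + Cw} = \varsigma \ip{d\phi_i}{f} - \gamma(x, d\phi_i)
    \end{equation}
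    is locally Lipschitz in $x$ and nonnegative on $\Sigma$. On each compact subset of $\Omega$ it is therefore at least $-K\phi(x)$.

    At time $t_k$, starting from $t_0 = 0$, let $\rho_k := \phi(x(t_k)) > 0$. The adversary picks $i$ and $\varsigma$ with $\varsigma\phi_i(x(t_k)) = \rho_k$, and a maximizer $w$ of \eqref{eq:maxmin} at $x(t_k)$. It holds this value until the time $\rho_k$ has elapsed or $\phi$ has fallen to $\rho_k/2$. This defines $t_{k+1}$.

    Consider an interval $[0,T]$ on which the state stays in a compact subset of $\Omega$. During step $k$ the state moves by at most $K\rho_k$, so $\frac{d}{dt}\varsigma\phi_i \geq -K\rho_k$ for every $u$. Hence, on this step,
    \begin{equation*}
        \phi(x(t)) \geq \rho_k \max\big( \tfrac12,\ 1 - K(t - t_k) \big) \geq \rho_k\, e^{-2K(t - t_k)},
    \end{equation*}
    and the step lasts at least $\min(\rho_k, 1/(2K))$. By induction $\phi(x(t)) \geq \phi(x_0)e^{-2Kt}$. Thus the $t_k$ do not accumulate in $[0,T]$, and $\phi(x(T)) > 0$. $\quad \blacksquare$
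\end{pf}

Near a regular state with $r := \dim\D < n$, Frobenius' theorem gives a coordinate box $(y,z) \in \R^r \times \R^{n-r}$ in which $\D = \ker dz$. The slices $\{z = \text{const}\}$ are its \emph{plaques}. We take the box small enough to carry a critical frame of $\D^\perp$, and call it a \emph{foliated box}.

\begin{cor}\label{cor:plaques}
    The conclusion of Proposition~\ref{prop:barrier} holds when $\Omega$ is a foliated box and $\Sigma$ is a finite union of its plaques.
\end{cor}
\begin{pf}
    Write the critical frame as $\xi_i = a_i(x)^\top dz$, where the $a_i(x)$ form a basis of $\R^{n-r}$. For distinct plaques $\{z = z_j\}$, use all the products $\prod_j a_{i_j}(x)^\top (z - z_j)$, over all choices of indices $i_j$. Their largest absolute value is locally comparable to $\prod_j \|z - z_j\|$. On the plaque $\{z = z_j\}$, the differential of such a product is a multiple of $\xi_{i_j}$. It is thus critical and annihilates $f$. $\quad \blacksquare$
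\end{pf}

A leaf of $\D$ may be dense in $M$, so the global statement needs one more argument.

\begin{prop}\label{prop:leaf}
    Assume that every state is regular. If $x_{tg}$ is resiliently reachable from $x_0$ in bounded time, then $x_0$ lies on the leaf $L$ of $\D$ through $x_{tg}$.
\end{prop}
\begin{pf}
    As $M$ is connected, $\dim\D$ is constant, and we may assume that it is less than $n$. Let $T > 0$ bound the arrival time, and let the compact set $\mathcal{C}$ contain all trajectories from $x_0$ on $[0,T]$. Cover $\mathcal{C}$ with finitely many foliated boxes, each relatively compact in a larger box of the same chart. Choose an integer $J$ such that, for each $x \in \mathcal{C}$, one of the boxes contains all trajectories from $x$ of duration $T/J$.

    Let $L_0 := \{x_{tg}\}$. Let $L_{i+1}$ be the union of $L_i$ and of the closures of all plaques of our boxes that meet $L_i$. Suppose that $L_i$ is compact in the leaf topology. Its intersection with the closure of a box is then compact, and is covered by plaques of the larger box, which are disjoint and open in $L$. So $L_i$ meets only finitely many plaques, and $L_{i+1}$ is compact in $L$ as well.

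    From a state in $\mathcal{C} \setminus L_{i+1}$, Corollary~\ref{cor:plaques} lets the adversary keep the state outside $L_i$ for the time $T/J$. If $x_0 \notin L_J$, doing so for $i = J-1, \dots, 0$ avoids $x_{tg}$ on $[0,T]$. Hence $x_0 \in L_J \subseteq L$. $\quad \blacksquare$
\end{pf}

\section{Resilient Accessibility}\label{sec:local}

We now show that the controller can use every direction of $\D$. The difficulty is that following an available field causes an error as large as the motion itself, and that this error need not commute with later motions.

Throughout this section, $\bar x$ is a compensable state near which $r := \dim\D$ is constant. We fix an admissible sequence $X_0, \dots, X_k$ whose brackets span $\D(\bar x)$, appending the zero field if needed so that $k \geq 1$. We work in a small Frobenius coordinate box $\Omega$ around $\bar x$. On $\Omega$ we have $\theta \leq \theta_0 < 1$, and each of our fields is bounded together with each of its derivatives. The plaque through $\bar x$ is denoted by $P$, so that $P = \Omega$ when $r = n$.

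A \emph{maneuver} is a strategy together with an end time $T(w)$ such that $\min(T(w), t)$ depends only on the restriction of $w$ to $[0,t]$. Maneuvers can be concatenated.

\subsection{Following an available field}

The next result is the method of control with a guide \cite{KS}. We give the guide its own clock, in order to absorb the residue along the drift.

\begin{prop}\label{prop:guide}
    Let $V, E_1, \dots, E_l$ be bounded Lipschitz vector fields on $\Omega$ such that $|\ip{\xi}{V}| \leq \frac12 \gamma^+(x,\xi) + \sum_i |\ip{\xi}{E_i}|$ for all $x$ and $\xi$. Assume that the solutions of
    \begin{equation}\label{eq:guide}
        y'(s) = f(y) + V(y) + \sum_i d_i(s) E_i(y), \qquad y(0) = x_0, \qquad d \in \mathcal{F}\big([-1,1]^l\big),
    \end{equation}
    stay in a compact subset of $\Omega$ on $[0,\tau]$. For each $\eta \geq 0$ there is a maneuver from $x_0$ such that, for every $w$, we have $T \leq \tau/(1-\theta_0)$ and $\|x(T) - y(\tau)\| \leq \eta$ for some solution $y$ of \eqref{eq:guide}. If $\eta > 0$, the maneuver can be chosen sampled, with finitely many sampling times.
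\end{prop}
\begin{pf}
    Let $\eta > 0$. The controller simulates \eqref{eq:guide} with a clock $\dot s = \sigma$, $s(0) = 0$, and stops when $s = \tau$. Let $e(t) := y(s(t)) - x(t)$. At each multiple of a period $\Delta$, it sets $\xi := e$, evaluates all fields at the sampled state, and holds
    \begin{equation*}
        u := \sign(B^\top\xi), \qquad d_i := -\sign\ip{\xi}{E_i}, \qquad \sigma := 1 - \theta_0 \sign\ip{\xi}{f}.
    \end{equation*}
    Let $\beta := \gamma + \theta_0|\ip{\xi}{f}|$. By \eqref{eq:theta}, $\beta \geq \gamma^+$, so $\ip{\xi}{V + \sum_i d_iE_i} \leq \beta/2$. Since $0 < \sigma \leq 2$, we get for all $w \in \W$
    \begin{equation*}
        \sigma \Big\langle \xi, f + V + \sum_i d_iE_i \Big\rangle \leq \ip{\xi}{f} - \theta_0|\ip{\xi}{f}| + \beta = \ip{\xi}{f} + \gamma \leq \ip{\xi}{f + Bu + Cw}.
    \end{equation*}
    The fields are bounded and Lipschitz, so $\frac{d}{dt}\|e\|^2 \leq K\|e\|^2 + K\Delta$ while $x \in \Omega$. As $e(0) = 0$, Gr\"onwall's inequality gives $\|e\| \leq K\sqrt{\Delta}$. For small $\Delta$, the state stays in $\Omega$ and $\|e\| \leq \eta$. The bound on $T$ follows from $\sigma \geq 1 - \theta_0$.

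    For $\eta = 0$, fix a free ultrafilter on $\mathbb{N}$. Given $w$, let $u^j, d^j, s^j, T^j$ result from $\Delta = 1/j$, with $u^j = 0$ and $s^j = \tau$ after $T^j$. They range over compact spaces, with the weak-$*$ topology for $u^j$ and $d^j$ and the uniform topology for $s^j$. Let $u, d, s, T$ be their limits along the ultrafilter. Both \eqref{eq:system} and \eqref{eq:guide} are affine in their inputs, so weak-$*$ convergence of inputs gives uniform convergence of trajectories. Hence $x(T) = y(\tau)$. If $w = w'$ on $[0,t]$, then the corresponding $u^j$ agree on $[0,t]$, and so do the values $\min(T^j,t)$. The same holds for the limits, which therefore define a maneuver. $\quad \blacksquare$
\end{pf}

\subsection{A nilpotent model with no adversary}

We attach a weight $\omega_j$ to each $X_j$, and give a formal bracket the sum of the weights of its factors. Let $\omega_0 := 1$. For $j \geq 1$, choose recursively an integer $\omega_j \geq 2$ such that
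\begin{equation}\label{eq:weights}
    \omega_j > \text{the weight of each bracket modulo which } X_j \text{ is available in Definition~\ref{def:D}}.
\end{equation}
Fix $N \geq \max_j \omega_j$ such that the brackets of weight at most $N$ span $\D(\bar x)$.

Let $\mathcal{T}$ be the algebra of real polynomials in noncommuting letters $\mathsf{x}_0, \dots, \mathsf{x}_k$ of weights $\omega_0, \dots, \omega_k$, modulo the words of weight greater than $N$. We declare the remaining words orthonormal. Let $\g \subseteq \mathcal{T}$ be the Lie algebra generated by the letters. It is a connected Lie group for the product $a * b := \log(e^a e^b)$, and the inverse of $a$ is $-a$. The dilation $\delta_\eps$ multiplies a word of weight $\omega$ by $\eps^\omega$. For $0 < \eps \leq 1$ it satisfies $\|\delta_\eps\| \leq \eps$ and $\|\delta_{1/\eps}\| \leq \eps^{-N}$ on $\g$.

Substituting $X_j$ for $\mathsf{x}_j$ in the words of weight at most $N$ defines a linear map $\pi$ from $\mathcal{T}$ to differential operators. It sends $\g$ to vector fields tangent to $P$. For $a \in \g$ and $x \in P$, let
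\begin{equation*}
    \Phi_\eps^a(x) := e^{\pi(\delta_\eps a)}(x), \qquad \text{so that} \qquad (\Phi_\eps^a)^{-1} = \Phi_\eps^{-a} \quad \text{and} \quad \Phi_{\lambda\eps}^a = \Phi_\eps^{\delta_\lambda a}.
\end{equation*}
Let $P_0$ be the neighborhood of $\bar x$ in $P$ given by Lemma~\ref{lem:expansion}. Below, ``for small $\eps$'' and $O(\cdot)$ are uniform in $w$, in $x$ on compact subsets of $P_0$, and in $a$ on bounded subsets of $\g$.

A \emph{plan} is a finite $*$-product of elements $\tau(\mathsf{x}_0 + v\,\mathsf{x}_j)$ with $\tau \geq 0$, $|v| \leq 1$, and $j \geq 1$. Plans form a semigroup $\Sg$, which is the reachable set of a left-invariant control system on $\g$. By Theorem~\ref{thm:Krener}, $\interior(\Sg)$ is dense in $\Sg$. In the next two propositions, the maneuvers are sampled when $r = n$.

\begin{prop}\label{prop:approximate}
    Fix a plan $h \in \Sg$. For small $\eps$, a maneuver of duration $O(\eps)$ steers the state from $\Phi_\eps^a(x)$ to a state $\Phi_\eps^{a'}(x)$ with $a' = a * h + O(\eps)$, where $a'$ may depend on $w$.
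\end{prop}
\begin{pf}
    We execute the factors of $h$ in order. Consider a factor $\tau(\mathsf{x}_0 + v\,\mathsf{x}_j)$. Let $X_j$ satisfy \eqref{eq:available} with the constant $c$ and the brackets $Y_i = \pi(\mathsf{y}_i)$, where $\mathsf{y}_i \in \g$ has weight $\nu_i$. Apply Proposition~\ref{prop:guide} on $[0,\eps\tau]$ with
    \begin{equation*}
        V := v\,\eps^{\omega_j - 1} X_j, \qquad E_i := c\,\eps^{\omega_j - 1} Y_i.
    \end{equation*}
    This is allowed for small $\eps$, as $c\,\eps^{\omega_j - 1} \leq 1/2$. Take $\eta = \eps^{N+1}$ if $r = n$, and $\eta = 0$ otherwise. In both cases the maneuver ends on $P$.

    After rescaling $[0,\eps\tau]$ to $[0,\tau]$, equation \eqref{eq:guide} reads $y' = \pi(\delta_\eps b(s))(y)$ with
    \begin{equation*}
        b(s) = \mathsf{x}_0 + v\,\mathsf{x}_j + c \sum_i d_i(\eps s)\, \eps^{\omega_j - \nu_i}\, \mathsf{y}_i = \mathsf{x}_0 + v\,\mathsf{x}_j + O(\eps).
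    \end{equation*}
    The last equality is where \eqref{eq:weights} is used. It holds for every $d$, hence whatever the adversary does.

    Concatenate the constant input $a$, held for one time unit, with the inputs $b$ of all factors. The group element that Lemma~\ref{lem:expansion}(b) associates with this input is $a * h + O(\eps)$, since it depends on the input in a locally Lipschitz way. The corresponding solution from $x$ thus ends at $\Phi_\eps^{a''}(x)$ with $a'' = a * h + O(\eps)$. The true final state differs from this endpoint only through a fixed number of jumps of size at most $\eta$, hence by $O(\eps^{N+1})$. Lemma~\ref{lem:expansion}(a) absorbs this difference into a further $O(\eps)$ change of $a''$. $\quad \blacksquare$
\end{pf}

\subsection{Exact steering}

The controller cannot execute a plan exactly. It can still arrive exactly, by aiming at the starting region of a smaller plan and repeating.

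\begin{prop}\label{prop:exact}
    Let $\Q \subseteq \interior(\Sg)$ be compact. For small $\eps$ and all $q \in \Q$, maneuvers of duration $O(\eps)$ steer the state exactly from $\Phi_\eps^{-q}(x)$ to $x$, and from $x$ to $\Phi_\eps^q(x)$.
\end{prop}
\begin{pf}
    The second claim is the first one with target $\Phi_\eps^q(x)$. For the first, enlarge $\Q$ so that it contains a ball $\mathbb{B}(q_0, 2\rho)$. Choose $\lambda \in (0,1)$ so small that $q * \delta_\lambda(-q_0) \in \interior(\Sg)$ for all $q \in \Q$. The continuous map
    \begin{equation*}
        \Psi(q,h) := -\delta_{1/\lambda}\big( (-q) * h \big)
    \end{equation*}
    takes the value $q_0$ when $h = q * \delta_\lambda(-q_0)$. By compactness, there is a finite set of plans such that each $q \in \Q$ satisfies $\|\Psi(q,h) - q_0\| < \rho$ for one plan $h$ of this set.

    From $\Phi_\eps^{-q}(x)$, execute this plan with Proposition~\ref{prop:approximate}. The state reached is
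    \begin{equation*}
        \Phi_\eps^{a'}(x) = \Phi_{\lambda\eps}^{-q'}(x), \qquad q' := -\delta_{1/\lambda}a', \qquad \|q' - \Psi(q,h)\| \leq K\lambda^{-N}\eps.
    \end{equation*}
    The constant $K$ is common to our finitely many plans, and also bounds the duration divided by $\eps$. For small $\eps$ we get $q' \in \mathbb{B}(q_0,2\rho) \subseteq \Q$.

    We are back in the initial situation, with $\lambda\eps$ in place of $\eps$. The controller reads the state, selects any $q' \in \Q$ that represents it in this form, and repeats. The durations sum to at most $K\eps/(1-\lambda)$. After $i$ rounds the state is within $O(\lambda^i\eps)$ of $x$. By continuity, it equals $x$ at the limit of the end times. $\quad \blacksquare$
\end{pf}

We call the maps $\Phi_\eps^q$ of Proposition~\ref{prop:exact} \emph{exact moves}. They are local diffeomorphisms of $P$ that the controller can impose against every $w$. Combined with the backward flow of $f$, they cover a neighborhood.

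\begin{prop}\label{prop:connect}
    There are a compact set $\Q \subseteq \interior(\Sg)$, times $t_1, \dots, t_l \geq 0$, and $\kappa > 0$ with the following property. For small $\eps$, every $z \in P$ with $\|z - x\| \leq \kappa\eps^N$ is the image of $x$ under a composition of $l+1$ exact moves $\Phi_\eps^q$, $q \in \Q$, and of the maps $e^{-\eps t_i f}$.
\end{prop}
\begin{pf}
    Take $q_0, \dots, q_l$ and $t_1, \dots, t_l$ from Lemma~\ref{lem:loop}. Let $\Q$ consist of $q_1, \dots, q_l$ and of a ball $\mathbb{B}(q_0,2\rho) \subseteq \interior(\Sg)$. Apply $\Phi_\eps^{q_1}, e^{-\eps t_1 f}, \dots, \Phi_\eps^{q_l}, e^{-\eps t_l f}$ to $x$, in this order. By Lemma~\ref{lem:expansion}(b), the result is $y = \Phi_\eps^{-q'}(x)$ with $\|q' - q_0\| \leq \rho$ for small $\eps$. Thus $x = \Phi_\eps^{q'}(y)$. If $\kappa \leq 1$, Lemma~\ref{lem:expansion}(a) at $y$ gives $z = \Phi_\eps^{q''}(y)$ with $\|q'' - q'\| \leq K\kappa$. Choosing also $\kappa \leq \rho/K$ ensures $q'' \in \Q$. $\quad \blacksquare$
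\end{pf}

We can now solve Problem~\ref{prob:local} on the open dense set of regular targets.

\begin{thm}[Resilient accessibility condition]\label{thm:local}
    (a) A regular state $x_{tg}$ is resiliently accessible if and only if $\theta(x_{tg}) < 1$ and $\D(x_{tg}) = T_{x_{tg}}M$.

    (b) Every compensable state $x_{tg}$ with $\D(x_{tg}) = T_{x_{tg}}M$, regular or not, is resiliently accessible with sampled strategies. If moreover $f = 0$, there are $K$ and $N$ such that, for all $x$ and $z$ near $x_{tg}$, a sampled strategy steers $x$ to $z$ in time at most $K\|x - z\|^{1/N}$.
\end{thm}
\begin{pf}
    (b) By lower semicontinuity, $\dim\D = n$ near $\bar x := x_{tg}$. Let $\Q \subseteq \interior(\Sg)$ be a ball of positive radius. By Lemma~\ref{lem:expansion}(a), the states $\Phi_\eps^{-q}(x_{tg})$ with $q \in \interior(\Q)$ form a nonempty open set. Proposition~\ref{prop:exact} steers each of them to $x_{tg}$ in time $O(\eps)$, hence within any given neighborhood when $\eps$ is small. If $f = 0$, the maps $e^{-\eps t_i f}$ are the identity. The time bound then follows from Proposition~\ref{prop:connect} with $\eps = (\|x - z\|/\kappa)^{1/N}$.

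    (a) Sufficiency follows from (b). If $\theta(x_{tg}) \geq 1$, Proposition~\ref{prop:theta} rules out accessibility. If $\dim\D(x_{tg}) < n$, let $\Omega$ be a foliated box around $x_{tg}$. By Corollary~\ref{cor:plaques}, $x_{tg}$ is resiliently reachable within $\Omega$ only from its own plaque, which has empty interior. $\quad \blacksquare$
\end{pf}

\section{Duality and Global Resilience}\label{sec:global}

Global results need an assumption on the drift, as $\dot x = 1$ on $\R$ shows. Let $L$ be $M$ or a leaf of $\D$, with its manifold topology. A state $x \in L$ is \emph{recurrent} if $e^{t_i f}(x) \to x$ in $L$ for some $t_i \to +\infty$. We say that $f$ is \emph{recurrent on $L$} if recurrent states are dense in $L$. This is the classical assumption of \cite{Lobry, Bonnard}. It holds when $f = 0$. By Poincar\'e's recurrence theorem, it also holds when the flow preserves a smooth volume and a proper function on $L$.

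\begin{prop}\label{prop:global}
    Assume that $\dim\D$ is constant. Let $L$ be a leaf of $\D$ whose states are compensable and on which $f$ is recurrent. Then every state of $L$ is resiliently reachable in bounded time from every state of $L$. If $\dim\D = n$, sampled strategies suffice.
\end{prop}
\begin{pf}
    Fix $x_0 \in L$. Consider the states of $L$ to which a maneuver of bounded duration, sampled if $\dim\D = n$, steers $x_0$ exactly. Let $\mathcal{R}$ be the interior of this set in $L$, and $\mathcal{A}$ the closure of $\mathcal{R}$ in $L$. Proposition~\ref{prop:exact} and Lemma~\ref{lem:expansion}(a), applied at $x_0$, show that $\mathcal{R} \neq \emptyset$. The construction of Section~\ref{sec:local} applies around every state of $L$, and gives four properties of $\mathcal{A}$.
    \begin{enumerate}
        \item \emph{Exact moves preserve $\mathcal{A}$.} An exact move is a local diffeomorphism that can be appended to any maneuver. On its open domain it maps $\mathcal{R}$ into $\mathcal{R}$, and therefore $\mathcal{A}$ into $\mathcal{A}$.
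        \item \emph{The forward flow of $f$ preserves $\mathcal{A}$.} Let $x \in \mathcal{A}$ and $q \in \interior(\Sg)$. The coefficient $t_q$ of $\mathsf{x}_0$ in $q$ is positive, because this linear function is nonnegative on $\Sg$. All other words have weight at least $2$, so $\Phi_\eps^q(x) = x + \eps t_q f(x) + O(\eps^2)$. This point lies in $\mathcal{A}$, and Theorem~\ref{thm:Nagumo} applies.
        \item \emph{The backward flow of $f$ preserves $\mathcal{A}$, wherever it is defined.} If $x \in \mathcal{A}$ is recurrent, then $e^{-tf}(x) = \lim_i e^{(t_i - t)f}(x) \in \mathcal{A}$. Since $\mathcal{R}$ is open, recurrent states are dense in $\mathcal{A}$, and the claim follows by continuity.
        \item \emph{The set $\mathcal{A}$ is open.} This follows from properties 1 and 3 and Proposition~\ref{prop:connect}.
    \end{enumerate}
    As $L$ is connected, $\mathcal{A} = L$, so $\mathcal{R}$ is dense. By Proposition~\ref{prop:exact} and Lemma~\ref{lem:expansion}(a), each $x_{tg} \in L$ can be reached by an exact move from every state of a nonempty open subset of $L$. This subset meets $\mathcal{R}$, and we concatenate the two maneuvers. $\quad \blacksquare$
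\end{pf}

The system that replaces \eqref{eq:Hajek} in Problem~\ref{prob:duality} is
\begin{equation}\label{eq:dual}
    \dot x = f(x) + z, \qquad z \in \D(x).
\end{equation}

\begin{thm}[Nonlinear duality theorem]\label{thm:duality}
    Assume that every state is regular and satisfies $\theta < 1$, and that $f$ is recurrent on the leaf of $\D$ through $x_{tg}$. Then $x_{tg}$ is resiliently reachable in bounded time from $x_0$ by system \eqref{eq:system} if and only if system \eqref{eq:dual} can be driven from $x_0$ to $x_{tg}$.
\end{thm}
\begin{pf}
    The distribution $\D$ is involutive, has constant dimension, and contains $f$. The second statement therefore means that $x_0$ lies on the leaf through $x_{tg}$. This is necessary by Proposition~\ref{prop:leaf} and sufficient by Proposition~\ref{prop:global}. $\quad \blacksquare$
\end{pf}

Unlike H\'ajek's theorem, this duality concerns reachability only and does not preserve reach times. It leads to our answer to Problem~\ref{prob:global}.

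\begin{thm}[Resilience condition]\label{thm:global}
    Assume that $f$ is recurrent on $M$.

    (a) If every state is compensable and $\D = TM$, then system \eqref{eq:system} is resilient in bounded time, with sampled strategies.

    (b) If every state is regular, then system \eqref{eq:system} is resilient in bounded time if and only if $\theta < 1$ everywhere and $\D = TM$.
\end{thm}
\begin{pf}
    Statement (a) is Proposition~\ref{prop:global} with $L = M$, and it gives sufficiency in (b). Conversely, resilience in bounded time forces $\theta < 1$ by Proposition~\ref{prop:theta}. By Proposition~\ref{prop:leaf} it forces $M$ to be a single leaf, so $\D = TM$. $\quad \blacksquare$
\end{pf}

In the setting of (b), a system that is resilient in bounded time with real-time sensors on its lost actuators remains so without them.

Suppose that $C(x)\W \subseteq \rho B(x)\U$ everywhere, with a constant $\rho < 1$. Then the columns of $B$ are available, and $\D$ is the usual accessibility distribution of $f$ and $B$ wherever the latter has locally constant dimension. The alternation in Definition~\ref{def:D} matters when the lost actuators can match the healthy ones in some direction. This happens in simple redundant layouts, for example when three identical actuators are placed at $120^\circ$ in a plane and one is lost.

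Regularity cannot be dropped from (b), even with no adversary. On $\R^2$, take $f = 0$ and the control fields $\partial_1$ and $\chi(x_1)\partial_2$, where $\chi$ is smooth, bounded, and vanishes exactly on $(-\infty,0]$. This system is controllable, although $\dim\D = 1$ where $x_1 < 0$. On the other hand, regularity is automatic for invariant systems.

\begin{cor}\label{cor:group}
    Let $M$ be a compact connected Lie group, and let $f$ and the columns of $B$ and $C$ be left-invariant. System \eqref{eq:system} is resilient in bounded time if and only if $\theta < 1$ and no proper Lie subalgebra containing $f$ has an annihilator spanned by critical covectors.
\end{cor}
\begin{pf}
    In the left trivialization, $\theta$ and $\K$ are constant. Let $\mathfrak{d}_0 := \R f$, and let $\mathfrak{d}_{j+1}$ be the subalgebra generated by $(\K \cap \mathfrak{d}_j^\perp)^\perp$. This increasing sequence stabilizes at a subalgebra $\mathfrak{d}$ whose annihilator is spanned by critical covectors. Lemma~\ref{lem:polyhedral} gives $\mathfrak{d} \subseteq \D$. By Proposition~\ref{prop:regular}(b), $\D = \mathfrak{d}$, and $\mathfrak{d}$ is the smallest such subalgebra containing $f$. Every state is thus regular. The drift preserves the Haar measure, so it is recurrent, and Theorem~\ref{thm:global}(b) applies. $\quad \blacksquare$
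\end{pf}

\section{Applications}\label{sec:applications}

We first give a driftless system on which the dual systems \eqref{eq:Hajek} and \eqref{eq:dual} disagree, and then turn to attitude control.

\subsection{A wheeled robot with an uncontrolled yaw actuator}

Consider a robot with position $(x_4,x_5)$, heading $x_3$, and two internal shape variables $(x_1,x_2)$ whose cycles turn the body. On $\R^5$, let
\begin{equation*}
    X_1 := \partial_1, \qquad X_2 := \partial_2 + x_1\partial_3, \qquad Y := \cos x_3\, \partial_4 + \sin x_3\, \partial_5.
\end{equation*}
The controller keeps the shape actuators and two wheels. It has lost a yaw actuator as strong as both wheels together:
\begin{equation*}
    \dot x = u_1X_1 + u_2X_2 + u_3(Y + \partial_3) + u_4(Y - \partial_3) + 2w\,\partial_3.
\end{equation*}
Canceling $w = \pm 1$ saturates both wheels, and $\mathcal{Z} = [-1,1]X_1 \oplus [-1,1]X_2$. System \eqref{eq:Hajek} therefore cannot change the position at all. However,
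\begin{equation*}
    \gamma(x,\xi) = |\ip{\xi}{X_1}| + |\ip{\xi}{X_2}| + 2\big( |\ip{\xi}{Y}| - |\xi_3| \big)^+ \geq 0.
\end{equation*}
Hence $\theta = 0$, the fields $X_1$ and $X_2$ are available, and $Y$ is available modulo $\partial_3 = [X_1,X_2]$. The fields $X_1$, $X_2$, $\partial_3$, $Y$, and $[\partial_3,Y]$ are independent everywhere. By Theorem~\ref{thm:global}(a), the robot is resilient in bounded time.

Now decouple the shape from the heading, by taking $X_2 = \partial_2$. Every $w$ can still be canceled, and the robot is still controllable when $w = 0$. Yet it is not resilient, by Proposition~\ref{prop:barrier} applied to the functions $x_3$, $x_3 + x_4$, and $x_3 + x_5$.

\subsection{Attitude control of a rigid spacecraft}

Let $R \in SO(3)$ be the attitude, $\mu \in \R^3$ the angular momentum in the body frame, and $J \succ 0$ the inertia matrix. With body-fixed torques, the dynamics are
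\begin{equation}\label{eq:spacecraft}
    \dot R = R\,[J^{-1}\mu]_\times, \qquad \dot\mu = F(\mu) + Bu + Cw, \qquad F(\mu) := \mu \times J^{-1}\mu,
\end{equation}
where $[a]_\times b := a \times b$ and the matrices $B$ and $C$ are constant. Let $\K := \{ \xi \in \R^3 : \|B^\top\xi\|_1 \leq \|C^\top\xi\|_1 \}$. The next result extends the controllability criterion of \cite{Crouch} for gas jets to a loss of control authority. It needs no regularity assumption, and its necessity part needs no bound on time.

\begin{thm}[Resilient attitude control]\label{thm:spacecraft}
    System \eqref{eq:spacecraft} is resilient if and only if $C\W \subseteq B\U$ and there is no subspace $E \neq \R^3$ such that $F(E) \subseteq E$ and $E^\perp$ is spanned by vectors of $\K$. In that case it is resilient in bounded time, with sampled strategies.
\end{thm}
\begin{pf}
    Since $\|\mu\|$ grows at most linearly, there is no finite escape. The drift vanishes where $\mu = 0$, so Proposition~\ref{prop:theta} shows that $C\W \subseteq B\U$ is necessary. If a subspace $E$ as in the statement exists, take a basis $\xi_i \in \K$ of $E^\perp$. Proposition~\ref{prop:barrier} with $\phi_i = \ip{\xi_i}{\mu}$ shows that the adversary can keep $\mu$ outside $E$ forever. The spacecraft then cannot be brought to rest from such a state.

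    Conversely, assume both conditions, so that $\theta = 0$. The drift $f$ preserves $\|\mu\|$ and the product of the Haar and Lebesgue measures, so it is recurrent. Let $E$ be the subspace of all $b \in \R^3$ for which the constant field $V_b := (0,b)$ is a real linear combination of brackets of an admissible sequence on $SO(3) \times \R^3$.

    The first component of $f$ is linear in $\mu$ and the second is quadratic. Hence $[V_b,[V_b,f]] = 2V_{F(b)}$, and $F(E) \subseteq E$. Next, let $b_1, \dots, b_l$ be a basis of $E$. If $b$ annihilates $\K \cap E^\perp$, then Lemma~\ref{lem:polyhedral} shows that $V_b$ is available modulo $V_{b_1}, \dots, V_{b_l}$. It is thus available modulo the brackets that express these fields, and $b \in E$. So $E^\perp$ is spanned by $\K \cap E^\perp$, and our assumption gives $E = \R^3$.

    Finally, the first component of $[V_b,f]$ is $R\,[J^{-1}b]_\times$. Therefore $\D$ has full rank everywhere, and Theorem~\ref{thm:global}(a) concludes the proof. $\quad \blacksquare$
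\end{pf}

For example, take $J^{-1} = \operatorname{diag}(2,3,4)$, so that $F(\mu) = (\mu_2\mu_3,\, -2\mu_1\mu_3,\, \mu_1\mu_2)$, and
\begin{equation*}
    B = \begin{pmatrix} 1 & 1 & -1 \\ 0 & 1 & 1 \\ 1 & 0 & 0 \end{pmatrix}, \qquad C = \begin{pmatrix} 0 \\ 2 \\ 0 \end{pmatrix}.
\end{equation*}
Here $\mathcal{Z} = [-1,1](1,0,1)$. System \eqref{eq:Hajek} leaves the plane $\mu_1 = \mu_3$ invariant, so it is not controllable. On the other hand, $C\W \subseteq B\U$ and $\K = \{ \xi : \xi_3 = -\xi_1,\ |\xi_1| \leq |\xi_2| \}$. A subspace $E$ as in Theorem~\ref{thm:spacecraft} would contain $(1,0,1)$, and hence $F(1,0,1) = (0,-2,0)$. Its annihilator would be spanned by $(1,0,-1)$, which is not in $\K$. This spacecraft is therefore resilient.

\section{Conclusion and Future Work}

We have shown that the resilience distribution plays, against uncontrolled actuators, the role that the accessibility distribution plays in geometric control. Together with the compensation inequality, it decides resilient accessibility at every regular target. When all states are regular and the drift is recurrent, it also decides resilience in bounded time.

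Three questions remain open. At states that are not regular, our rank condition is only sufficient, and a complete test for analytic systems would be valuable. The exponent $1/N$ in Theorem~\ref{thm:local} comes from the strict inequalities \eqref{eq:weights} and is not claimed to be optimal; the sharp exponent would lead to a nonlinear theory of quantitative resilience. Finally, our proof that regular states are dense uses the polyhedral shape of the input sets, so curved input sets need a new argument.

\appendix
\section{Supporting Lemmata}

The first two lemmata concern piecewise linear and semialgebraic functions. The last two use the notation of Section~\ref{sec:local}.

\begin{lem}\label{lem:polyhedral}
    Let $\psi : \R^n \to [0,\infty)$ be linear on each of finitely many polyhedral cones that cover $\R^n$. If $X$ annihilates every zero of $\psi$, then there is $c > 0$ such that $|\ip{\xi}{X}| \leq c\,\psi(\xi)$ for all $\xi$.
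\end{lem}
\begin{pf}
    The cones have finitely many generators, and on each generator either $\psi$ is positive or both sides vanish. Hence one $c$ works for all of them. If $\xi = \sum_i t_i\xi_i$ with $t_i \geq 0$ and generators $\xi_i$ of one cone, then $|\ip{\xi}{X}| \leq c\sum_i t_i\psi(\xi_i) = c\,\psi(\xi)$. $\quad \blacksquare$
\end{pf}

\begin{lem}\label{lem:generic}
    If $F : \R^d \to \R^e$ is semialgebraic and $\Lambda : \Omega \to \R^d$ is smooth, then $F \circ \Lambda$ is smooth on an open dense subset of $\Omega$.
\end{lem}
\begin{pf}
    Take the partition of Theorem~\ref{thm:semialgebraic}. The preimages of its pieces are locally closed, so their boundaries are closed and nowhere dense. Near a point outside these finitely many boundaries, $\Lambda$ takes values in a single embedded submanifold, on which $F$ is smooth. $\quad \blacksquare$
\end{pf}

\begin{lem}\label{lem:expansion}
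    There is an open neighborhood $P_0$ of $\bar x$ in $P$ such that, for each $\varrho > 0$, there are $K, \eps_0 > 0$ with the following properties for all $x \in P_0$ and $0 < \eps \leq \eps_0$.
    \begin{enumerate}[label=(\alph*)]
        \item If $\|a\| \leq \varrho$, $y \in P$, and $\|y - \Phi_\eps^a(x)\| \leq \eps^N$, then $y = \Phi_\eps^{a'}(x)$ for some $a' \in \g$ with $\|a' - a\| \leq K\eps^{-N}\|y - \Phi_\eps^a(x)\|$.
        \item Let $b : [0,\tau] \to \g$ be measurable, with $\tau \leq \varrho$ and $\|b\| \leq \varrho$. Let $g' = g\,b$ in $\mathcal{T}$ with $g(0) = 1$, and associate with $b$ the element $a := \log g(\tau) \in \g$. Then the solution of $y' = \pi(\delta_\eps b(s))(y)$ with $y(0) = x$ satisfies $y(\tau) = \Phi_\eps^{a'}(x)$ for some $a'$ with $\|a' - a\| \leq K\eps$.
    \end{enumerate}
\end{lem}
\begin{pf}
    (a) The map $(x,h) \mapsto e^{\pi(h)}(x) \in P$ is smooth near $(\bar x,0) \in P \times \g$. Its derivative in $h$ at that point is $h \mapsto \pi(h)(\bar x)$, which is onto $T_{\bar x}P$ by the choice of $N$. Fix a complement of its kernel. The implicit function theorem gives a smooth function $\zeta(x,h,y)$, with values in this complement, that solves $e^{\pi(h + \zeta)}(x) = y$ near $(\bar x,0,\bar x)$. It vanishes when $y = e^{\pi(h)}(x)$, so $\|\zeta\| \leq K\|y - e^{\pi(h)}(x)\|$. Take $P_0$ small, $h = \delta_\eps a$, and $a' := a + \delta_{1/\eps}\zeta$.

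    (b) Let $D_s := \pi(\delta_\eps b(s))$. Every smooth function $\varphi$ satisfies $\varphi(y(s)) = \varphi(x) + \int_0^s (D_{s'}\varphi)(y(s'))\,ds'$. The coefficients of $D_s$ and their derivatives are $O(\eps)$. Iterating the identity $N+1$ times thus gives the Chen--Fliess expansion
    \begin{equation*}
        \varphi(y(\tau)) = \sum_{i=0}^N\ \int_{0 < s_1 < \dots < s_i < \tau} (D_{s_1}\cdots D_{s_i}\varphi)(x)\, ds + O(\eps^{N+1}).
    \end{equation*}
    The element $g(\tau)$ is the same sum of iterated integrals of $b$, with the words of weight greater than $N$ deleted. Those words contribute $O(\eps^{N+1})$. Hence $\varphi(y(\tau)) = (\pi(\delta_\eps e^a)\varphi)(x) + O(\eps^{N+1})$.

    The constant input $a$ on $[0,1]$ gives the same expansion for $\varphi(\Phi_\eps^a(x))$. Letting $\varphi$ range over the coordinates yields $\|y(\tau) - \Phi_\eps^a(x)\| = O(\eps^{N+1})$. Since $y(\tau) \in P$ and $\|a\|$ is bounded in terms of $\varrho$, we conclude with (a). $\quad \blacksquare$
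\end{pf}

\begin{lem}\label{lem:loop}
    There are $l \geq 1$, plans $q_0, \dots, q_l \in \interior(\Sg)$, and times $t_1, \dots, t_l \geq 0$ such that
    \begin{equation*}
        q_1 * (-t_1\mathsf{x}_0) * \dots * q_l * (-t_l\mathsf{x}_0) = -q_0.
    \end{equation*}
\end{lem}
\begin{pf}
    The products on the left form a semigroup $\Gamma$. Because $\interior(\Sg)$ is dense in $\Sg$ and $0 \in \Sg$, the closed semigroup $\overline\Gamma$ contains $\Sg$ and $-t\mathsf{x}_0$ for all $t \geq 0$. The $i$-th $*$-power of $\frac{t}{i}(\mathsf{x}_0 \pm \mathsf{x}_j) * (-\frac{t}{i}\mathsf{x}_0)$ tends to $\pm t\mathsf{x}_j$ as $i \to \infty$. So $\overline\Gamma$ contains the one-parameter subgroups of all letters, and $\overline\Gamma = \g$ by Theorem~\ref{thm:Krener}. Hence $\Gamma$ meets the nonempty open set $-\interior(\Sg)$. $\quad \blacksquare$
\end{pf}

\end{document}
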